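\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\begin{document}
\title{Lattice Alignment with Few Layers Can Miss the Secure Sum GDoF of the Gaussian Wiretap MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single-antenna $K$-user Gaussian wiretap multiple access channel with unequal link strengths. Its standard coding schemes, including real interference alignment and compute-and-forward, jam the eavesdropper with a bounded number of Gaussian, PAM or lattice layers. For equal strengths and almost all gains, such schemes attain the optimal secure degrees of freedom. We prove that this fails in general. For one very large $K$, one choice of integer strength exponents and almost all gains, every scheme that jams with $o(\log\mathrm{SNR})$ such layers loses a small but fixed fraction of the secure sum capacity at high SNR. Its message codebooks may be arbitrary. A better scheme uses on the order of $\log\mathrm{SNR}$ layers, each computing modulo one fixed integer. The proof turns any integer linear inequality for ranks into a wiretap channel whose secure sum rate tests that inequality.
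\end{abstract}

\section{Introduction}
In the Gaussian wiretap multiple access channel (MAC), $K$ users send messages to one receiver and hide them from an eavesdropper. Gaussian codebooks give a secure sum rate that stays bounded as the power grows~\cite{ty}. Signal alignment gives $\frac{K-1}{K}$ secure degrees of freedom (DoF)~\cite{bmk}. With structured jamming it gives $\frac{K(K-1)}{K(K-1)+1}$, the optimal value for almost all gains~\cite{xu}. Babaheidarian and Salimi~\cite{bs} brought alignment to finite SNR by means of compute-and-forward~\cite{ng}, and lattice jamming was added in~\cite{bsp} to reach the optimal DoF.

The natural goal of this line of work is to approximate the secure sum capacity for arbitrary link strengths. The first step is to find its pre-log when the strengths scale as different powers of the SNR, that is, the secure sum generalized DoF (GDoF). For two transmitters there are bounds and exact special cases~\cite{fw,cg}, again obtained with finitely many lattice or PAM layers. One may expect that enough layers, suitably scaled and aligned, always attain the GDoF when the gains are generic.

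We show that they do not. We construct a channel on which the number of jamming layers must grow in proportion to $\log\mathrm{SNR}$. Hence no refinement of the above schemes with a bounded number of layers comes within a constant gap, or even within $o(\log\mathrm{SNR})$, of the secure sum capacity on every channel. The reason is arithmetic. A jamming signal with few layers obeys certain rank inequalities of characteristic zero, while a signal with many layers over a fixed ring $\Z_q$ can violate them. Link strengths alone can make the secure sum rate reward such a violation.

Section II gives the model. Section III states the results and relates them to earlier work. Sections IV and V contain the proofs, and Section VI concludes. Two lemmas are proved in the Appendix.

\section{Problem Statement}
Over $N$ channel uses, the receiver and the eavesdropper observe
\begin{equation}\label{model}
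\y=\sum_{\ell=1}^K h_\ell P^{\alpha_\ell/2}\x_\ell+\mathbf z,\qquad
\y_E=\sum_{\ell=1}^K g_\ell P^{\beta_\ell/2}\x_\ell+\mathbf z_E .
\end{equation}
The noises are independent with i.i.d.\ $\mathcal N(0,1)$ entries, and $\mathbb E\|\x_\ell\|^2\le N$. The exponents $\alpha_\ell,\beta_\ell\ge0$ and the nonzero real gains $h_\ell,g_\ell$ are fixed and known to everyone. For each $P\ge2$, this is an instance of the model in~\cite{bs}. Logarithms are to base 2 unless a base is shown, and
\[
\tau=\sqrt P,\qquad t=\log\tau,\qquad \eta_\ell=g_\ell/h_\ell .
\]
The gains are \emph{generic} if $\eta_1,\dots,\eta_K$ are algebraically independent over $\mathbb Q$. Almost all gains are generic.

\begin{defi}[Secure sum capacity]
The users hold independent uniform messages $W_\ell$ of rates $R_\ell$ and encode them with independent private randomness. The sum $\sum_\ell R_\ell$ is achievable if the receiver's error probability and $\frac1NI(W_1,\dots,W_K;\y_E)$ can both be made to vanish as $N\to\infty$. The supremum of achievable sums is $C(P)$.
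\end{defi}

\begin{defi}[Scheme, rate and doubling]
A \emph{scheme} consists of a block length $N$ and independent pairs $(V_\ell,\x_\ell)$ that meet the power constraint. With $V=(V_1,\dots,V_K)$, its \emph{rate} and its \emph{doubling} are
\[
R=\frac1N\big(I(V;\y)-I(V;\y_E)\big),\qquad
\Delta=\frac1N\sum_{\ell=1}^K I(\x_\ell';\x_\ell+\x_\ell'\mid V_\ell),
\]
where $\x'_\ell$ is a conditionally independent copy of $\x_\ell$ given $V_\ell$.
\end{defi}

Here $V_\ell$ is the part of the signal that the receiver decodes, including any binning randomness. The remaining randomness of $\x_\ell$ is jamming. If a secure code has discrete $V_\ell$ that determine the $W_\ell$, and $H(V|\y)=o(N)$, then
\[
\sum_\ell R_\ell\le\tfrac1NH(V|\y_E)+o(1)=R+o(1).
\]
In particular, taking $V_\ell=W_\ell$ shows that an upper bound on $R$ for all schemes is an upper bound on $C(P)$.

Call a \emph{standard layer} the image, under any real $N\times N$ matrix, of an i.i.d.\ Gaussian vector, an i.i.d.\ uniform PAM vector, or a uniform codeword of a nested lattice code with a fixed dither. For these three vectors, $\frac1NI(\bu';\bu+\bu')$ is at most $\frac12$, $1$ and $\log3$, respectively. The last bound holds because, by volume, a coset of the coarse lattice has at most $3^N$ points in twice its Voronoi region. Suppose now that each $\x_\ell$ is an arbitrary function of $V_\ell$ plus independent standard layers. Data processing gives
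\begin{equation}\label{layers}
\Delta\le 2\times(\text{total number of jamming layers}).
\end{equation}
The constellation sizes, lattices and matrices may depend on $P$ and on the gains in any way.

\section{Main Results}
\begin{theorem}\label{main}
There are $K$, integer exponents $\alpha_\ell,\beta_\ell$, and positive constants $d_0,\epsilon,\lambda$ with the following properties.
\begin{enumerate}
\item[(a)] For all nonzero gains, every scheme satisfies $R\le d_0t+\lambda\Delta+O(1)$, uniformly in $P$, $N$ and the scheme.
\item[(b)] For generic gains, $C(P)\ge(d_0+\epsilon)t$ for all large $P$.
\end{enumerate}
\end{theorem}

By (\ref{layers}), a scheme that jams with standard layers needs $\Omega(\log P)$ of them to attain the secure sum GDoF of this channel at generic gains.

Theorem~\ref{main} comes from a general construction. A \emph{form} on $n$ variables is an expression
\[
c(\rho)=\sum_{s=1}^p c_s\,\rho(S_s),
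\]
where the $c_s$ are integers and the nonempty sets $S_s$ cover $\{1,\dots,n\}$. Sets may repeat. Let $\bar c=\max(1,|c_1|,\dots,|c_p|)$. We evaluate forms on two kinds of set functions.

A \emph{tuple} $U$ consists of independent random vectors $U_1,\dots,U_n$ of finite entropy in $\Z^N$, for some $N$. With independent copies $U_j'$, put
\[
\rho_U(S)=H\Big(\sum_{j\in S}U_j\Big),\qquad
\delta(U)=\sum_{j=1}^n\big(H(U_j+U_j')-H(U_j)\big).
\]
For subgroups $G_1,\dots,G_n$ of $\Z_q^r$, put $\rho_G(S)=\log_q|\sum_{j\in S}G_j|$.

\begin{theorem}\label{embed}
From a form $c$ one can compute $K$, integer exponents $\alpha_\ell,\beta_\ell$, and positive integers $A,M$, with $K$ and $M$ bounded by a fixed polynomial in $n,p,\bar c$, such that the following hold for $d_0=A-1/M$.
\begin{enumerate}
\item[(a)] Suppose $\lambda\ge0$ and $c(\rho_U)\le\lambda\delta(U)$ for all tuples. Then, for all nonzero gains, every scheme satisfies $R\le d_0t+\lambda\Delta+O(1)$. The constant depends only on $c$, $\lambda$ and the gains. If $\lambda=0$, the term $\lambda\Delta$ is omitted.
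\item[(b)] Suppose some subgroups of $\Z_q^r$ satisfy $c(\rho_G)\log q>MK^4r$. Then there is $d_1>d_0$ such that $\liminf_{P\to\infty}C(P)/t\ge d_1$ for all generic gains.
\end{enumerate}
\end{theorem}

The next consequence also uses a result of the recent preprint~\cite{undec}, which we state in Section V. Neither theorem depends on that result.

\begin{corollary}\label{cor}
No algorithm decides, from $K$, integer exponents and a rational $d_0$, whether $\limsup_{P\to\infty}C(P)/t>d_0$ for all generic gains.
\end{corollary}

\subsection*{Comparison to the prior works}
The schemes of~\cite{ty,bmk,xu,bs,bsp} use no jamming or a bounded number of standard layers. Theorem~\ref{main}(a) applies to them, and to their extensions by power control, symbol extension or a slowly growing number of streams. It does not conflict with~\cite{xu}, where all exponents are equal.

Inputs with $\Theta(\log P)$ digits from a fixed alphabet have been used for rational gains by Etkin and Ordentlich~\cite{eo} and by Wu, Shamai and Verd\'u~\cite{wsv}. These works also use sumset inequalities in converses. He and Yener~\cite{hy} used such inputs for secrecy. To our knowledge, they were not known to be necessary in a Gaussian network with generic gains and full channel knowledge.

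The closest results in spirit concern wired networks. Dougherty, Freiling and Zeger~\cite{dfz} used dependence on the characteristic to show that linear network codes are insufficient. Characteristic-dependent rank inequalities appear in~\cite{bkl}, and Chan and Grant~\cite{chg} embed entropy functions in networks. Those constructions choose a topology and many demands. Here there is one receiver, every user reaches it, and only the sum rate counts. Exact capacities of Gaussian interference channels were recently shown to be uncomputable~\cite{gauss}, whereas Corollary~\ref{cor} concerns a pre-log at generic gains.

Several of our tools are borrowed. Alignment over a box of monomials is due to~\cite{cj,mot}. Bounding the leakage by the entropy of the carries is the method of~\cite{hy,bs}. Our random coefficients follow Kaufman's projection argument~\cite{kau}, and the entropy inequalities for sums are from~\cite{kv,tao}. Section V uses von Staudt's arithmetic with repeated squaring, as in~\cite{gps}.

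\section{Proof of Theorem~\ref{embed}}
We call amplitude $\tau^a$ \emph{level} $a$. \emph{Cell} $m$ consists of the levels from $2m-2$ to $2m$, and level $2m-1$ splits it into a lower and an upper half.

The idea is as follows. Each unit of jamming entropy at the receiver costs one unit of rate. The same jamming reaches the eavesdropper in several cells, where it can hide messages. If jamming signals overlap in the upper half of a cell, the entropy lost there can reappear in the lower half. By choosing how many users can exploit each half, we attach a reward of either sign to the entropy of their sum. The rewards will add up to the form $c$.

\subsection*{Construction of the channel}
Let $L=2n(p+1)$ and $A=20L$. For each pair $(s,j)$ with $j\in S_s$, call the receiver cell $k=4L+2ns+j$ the \emph{slot} $(s,j)$, and write $j(k)=j$. There are at most $L$ slots, and they are distinct cells strictly between $4L$ and $5L$. Let $p_j$ be the number of indices $s$ with $j\in S_s$.

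There are three kinds of users. Their names describe their roles in the achievable scheme only. The converse does not restrict what any user does.

\emph{The private user} has $(\alpha,\beta)=(A-1,0)$.

\emph{A jammer} with shift $D$ has $(\alpha,\beta)=(10L,10L-2D)$. What it places in receiver cell $k$ reaches eavesdropper cell $k-D$. The jammers are listed below, with $B$ chosen later.
\[
\begin{array}{l|c|c}
\text{jammer}&\text{shift }D&\text{range of cells reached by slots}\\\hline
\text{one top jammer}&0&(4L,5L)\\
\text{row jammer }j,\ 1\le j\le n&L+j&(3L,4L)\\
\text{column jammer }s,\ 1\le s\le p&2L+2ns&(L,3L)\\
B\text{ bulk jammers}&4L&(0,L)
\end{array}
\]
The four ranges are disjoint, and $|j-j'|<2n$ for any two variable indices. This identifies the slots that reach three kinds of eavesdropper cells.
\begin{itemize}
\item For a slot $k$, the \emph{top cell} $k$ is reached only by slot $k$, through the top jammer.
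\item The \emph{row cell} $3L+2ns$ is reached exactly by the slots $(s,j)$ with $j\in S_s$, each through row jammer $j$.
\item The \emph{column cell} $2L+j$ is reached exactly by the slots $(s,j)$ with $S_s\ni j$, each through column jammer $s$.
\end{itemize}

Define weights $w_m=0$ for $m\le0$, $w_m=1$ for $1\le m\le L$, and $w_m=\bar cpm$ for $m>L$. Let $K_0=n+p+1$ be the number of non-bulk jammers, and let $\omega_k$ be the sum of $w_{k-D}$ over them. Put $\Omega=2K_0w_{5L}$, so that $\omega_k\le\Omega/2$ for $k\le5L$. Define
\begin{equation}\label{bonus}
b_m=\begin{cases}
\Omega+\bar c-\omega_m&\text{if $m$ is a top cell},\\
c_s&\text{if }m=3L+2ns,\ 1\le s\le p,\\
-\bar cp_j&\text{if }m=2L+j,\ 1\le j\le n,\\
0&\text{otherwise}.
\end{cases}
\end{equation}
Then $w_m+b_m\ge0$ for all $m$.

\emph{A sender} has $\alpha=A$. For each $1\le m\le5L$ there are $w_m+b_m$ \emph{upper} senders with $\beta=2m$, and $w_m$ \emph{lower} senders with $\beta=2m-1$.

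The number $K_1$ of senders does not depend on $B$. Set
\[
B=K_1^2,\qquad M=B+\Omega,\qquad K=1+K_0+B+K_1 .
\]
These numbers are polynomially bounded in $n,p,\bar c$. Also $K_1\ge5L$, so $K\ge25L^2$.

\subsection*{Proof of the upper bound}
In this subsection, all entropies and mutual informations are divided by $N$. The signs $\lesssim$ and $\approx$ hide additive constants that depend only on $c$, $\lambda$ and the gains. Write $[\bu]_a=\lfloor\tau^{-a}\bu\rfloor$, rounded coordinatewise.

An integer vector with mean square $v$ per coordinate has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ per coordinate. Hence, if $a\le b$ and $\bu$ differs from a function of $\F$ by a vector of mean square $O(\tau^{2b})$ per coordinate, then
\begin{equation}\label{round}
H([\bu]_a\mid\F)\lesssim(b-a)t .
\end{equation}
Let $f_a(\bu)=H([\bu]_a\mid V)$. By (\ref{round}), multiplying $\bu$ by a fixed nonzero constant changes $f_a$ by $O(1)$. Also $f_a(\bu)-f_b(\bu)\approx H([\bu]_a\mid[\bu]_b,V)$ for $a\le b$. If $\bu,\bu',\bu''$ are independent given $V$, then
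\begin{gather}
f_a(\bu)\lesssim f_a(\bu+\bu')\lesssim f_a(\bu)+f_a(\bu'),\label{F1}\\
f_a(\bu+\bu'+\bu'')-f_a(\bu+\bu')\lesssim f_a(\bu+\bu'')-f_a(\bu),\label{F2}\\
f_a(\bu)-f_b(\bu)\lesssim f_a(\bu+\bu')-f_b(\bu+\bu')\qquad(a\le b).\label{F3}
\end{gather}
For (\ref{F1}) and (\ref{F2}), round each summand separately. Then (\ref{F1}) is elementary, and (\ref{F2}) is data processing for the information about $[\bu'']_a$. For (\ref{F3}), write the right side as a conditional entropy and condition further on $\bu'$. All three hold with any conditioning variable, or none, in place of $V$.

\emph{Step 1: reduction to one jamming vector.} Let $\bu_\ell$ and $\e_\ell$ be the terms of user $\ell$ in the two sums in (\ref{model}), and let $\bu$ and $\e$ be those sums. Put
\[
F=f_0(\bu),\qquad Y=H([\bu]_{A-1}),\qquad I_E=I(V;\y_E).
\]
Since $I(V;\y\mid[\bu]_0)\le I(\bu;\y\mid[\bu]_0)\le\frac12$, we have $I(V;\y)\lesssim H([\bu]_0)-F$. With (\ref{round}), this gives
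\begin{equation}\label{cut}
R\lesssim(A-1)t+Y-(F+I_E),\qquad Y\lesssim t .
\end{equation}

Only senders exceed level $A-1$ at the receiver, so $Y\lesssim\sum_{\text{senders}}H([\e_\ell]_{\beta_\ell-1})$. Because $H([\e_\ell]_{\beta_\ell})\approx0$, the unconditional form of (\ref{F3}) bounds each term by $H([\e]_{\beta_\ell-1})-H([\e]_{\beta_\ell})$. Moreover, $I(V;[\e]_a)\lesssim I_E$ for $a\ge0$, by (\ref{round}). Therefore
\begin{equation}\label{psi}
Y\lesssim\Psi(\e)+K_1I_E,\qquad
\Psi(\cdot):=\sum_{\text{senders }\ell}\big(f_{\beta_\ell-1}(\cdot)-f_{\beta_\ell}(\cdot)\big).
\end{equation}

Let $\J$ and $\e_J$ be the sums of $\bu_\ell$ and of $\e_\ell$ over the jammers, and let $F'=f_{10L}(\bu)$. Since $f_{10L}(\J)\approx0$, (\ref{F3}) gives
\begin{equation}\label{split}
f_0(\J)+F'\lesssim F .
\end{equation}
For $a\ge0$, the private user has $f_a(\e_\ell)\approx0$. A sender has $f_a(\e_\ell)\approx f_{a+A-\beta_\ell}(\bu_\ell)\lesssim F'$, because $A-\beta_\ell\ge10L$. So (\ref{F1}) gives $\Psi(\e)\lesssim\Psi(\e_J)+K_1^2F'$.

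For each jammer $\ell$ take a copy $\J_\ell$ of $\J$, independently given $V$, and set
\[
\bar\e=\sum_{\text{jammers }\ell}\eta_\ell\tau^{-2D_\ell}\J_\ell .
\]
Each $\J_\ell$ contains a copy of $\bu_\ell$ as an independent summand. Thus, given $V$, the vector $\bar\e$ is distributed as $\e_J$ plus an independent vector. By (\ref{F3}), $\Psi(\e_J)\lesssim\Psi(\bar\e)$. We will prove
\begin{equation}\label{claim}
\Psi(\bar\e)\lesssim Mf_0(\J)+2\lambda\Delta .
\end{equation}
Since $M\ge K_1^2$, relations (\ref{psi})--(\ref{claim}) give $Y\lesssim M(F+I_E)+2\lambda\Delta$. Then (\ref{cut}) gives
\[
R\lesssim(A-1)t+(1-1/M)Y+2\lambda\Delta/M\lesssim d_0t+\lambda\Delta,
\]
which is part (a). It remains to prove (\ref{claim}).

\emph{Step 2: accounting by cells.} For $1\le k\le5L$ let
\[
\bar\mu_k=f_{2k-2}(\J)-f_{2k}(\J),\qquad \mu_k=f_{2k-1}(\J)-f_{2k}(\J).
\]
These are the entropies of $\J$ in cell $k$ and in its upper half. Let $\mu=\sum_{\text{slots}}\mu_k$ and $\zeta=f_0(\J)-\mu$. Up to constants, the entropies of the half-cells other than the upper halves of slots are nonnegative and add up to $\zeta$.

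For $m\ge0$, let $\F_m$ be the list of the vectors $[\J_\ell]_{2(m+D_\ell)}$ over all jammers. It determines $\bar\e$ to within $O(\tau^{2m})$. Define
\[
T_m=H(\F_m|V)=\sum_\ell f_{2(m+D_\ell)}(\J),\quad
\kappa_m=T_m-f_{2m}(\bar\e),\quad
\chi_m=H([\bar\e]_{2m-1}\mid\F_m,V).
\]
By (\ref{round}), $\kappa_m\gtrsim0$. Conditioning on $\F_m$ gives the first inequality below, and $f_{2m-1}(\bar\e)\le T_m+\chi_m$ gives the second:
\[
\chi_m\lesssim f_{2m-1}(\bar\e)-f_{2m}(\bar\e)\lesssim\chi_m+\kappa_m .
\]
Write $b_m^+=\max(b_m,0)$. Summation by parts, with $f_{10L}(\bar\e)\approx0$ and $b_{5L}=0$, yields
\begin{align*}
\Psi(\bar\e)&=\sum_{m=1}^{5L}\Big[w_m\big(f_{2m-2}(\bar\e)-f_{2m}(\bar\e)\big)+b_m\big(f_{2m-1}(\bar\e)-f_{2m}(\bar\e)\big)\Big]\\
&\lesssim\sum_{m=0}^{5L-1}\Big[(w_{m+1}-w_m)(T_m-\kappa_m)+b_m\chi_m+b_m^+\kappa_m\Big].
\end{align*}
For $m\le4L$ we have $b_m^+\le w_{m+1}-w_m$. For $m>4L$ only the top jammer reaches cell $m$, so $\kappa_m\approx0$ and $\chi_m\approx\mu_m$. Hence all the $\kappa_m$ terms can be dropped.

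Next, $T_m\approx\sum_\ell\sum_{m+D_\ell<k\le5L}\bar\mu_k$. It follows that
\[
\sum_m(w_{m+1}-w_m)T_m\approx\sum_k(Bw_{k-4L}+\omega_k)\bar\mu_k
\lesssim\sum_{\text{slots}}(B+\omega_k)\mu_k+(B+\Omega/2)\zeta .
\]
Adding the terms $b_m\chi_m$ of the top cells, we obtain
\begin{equation}\label{mid}
\Psi(\bar\e)\lesssim(M+\bar c)\mu+(B+\Omega/2)\zeta+\sum_{\text{row and column cells}}b_m\chi_m .
\end{equation}

\emph{Step 3: rows and columns.} For each slot $k=(s,j)$ take a copy $\J_{s,j}$ of $\J$, independently given $V$. Let $\eta_j^{\rm r}$ and $\eta_s^{\rm c}$ be the ratios $\eta_\ell$ of row jammer $j$ and column jammer $s$. Put
\[
\U_{s,j}=\eta_j^{\rm r}\eta_s^{\rm c}\,\tau^{-(2k-1)}\J_{s,j},\qquad
\U_j=\sum_{s:\,j\in S_s}\U_{s,j}.
\]
Let $\F$ list all the vectors $[\J_{s,j}]_{2k}$, and let $\phi(\cdot)=H(\lfloor\cdot\rfloor\mid\F,V)$. The $\U_{s,j}$ are independent given $(\F,V)$, and $\phi(\U_{s,j})\approx\mu_k$.

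Consider a row or column cell $m$. Given $(\F_m,V)$, the summands of $\bar\e$ are independent. A summand with $m+D_\ell>5L$ lies below level $2m-1$ and changes $\chi_m$ by $O(1)$. This covers all bulk jammers. Any other summand for which $m+D_\ell$ is not a slot has conditional entropy $\approx\mu_{m+D_\ell}\lesssim\zeta$ at that level.

We remove these summands using (\ref{F1}). We then multiply what remains by the constant $\eta_s^{\rm c}$ in a row cell, or by $\eta_j^{\rm r}$ in a column cell. The result is
\begin{equation}\label{rc}
\Big|\chi_{3L+2ns}-\phi\Big(\sum_{j\in S_s}\U_{s,j}\Big)\Big|\lesssim K_0\zeta,\qquad
\big|\chi_{2L+j}-\phi(\U_j)\big|\lesssim K_0\zeta .
\end{equation}
Replacing $\U_{s,j}$ by $\U_j$ one index at a time, (\ref{F1}) and (\ref{F2}) give
\begin{equation}\label{replace}
0\lesssim\phi\Big(\sum_{j\in S_s}\U_j\Big)-\phi\Big(\sum_{j\in S_s}\U_{s,j}\Big)
\lesssim\sum_{j\in S_s}\big(\phi(\U_j)-\phi(\U_{s,j})\big).
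\end{equation}
Summed over $s$, the right side is $\approx\sum_jp_j\phi(\U_j)-\mu$. After multiplication by $\bar c$, its first term is cancelled by the column coefficients in (\ref{bonus}). Also, the sum of $|b_m|$ over row and column cells is at most $\bar cp(n+1)\le w_{5L}$. Substituting (\ref{rc}) and (\ref{replace}) into (\ref{mid}) therefore gives
\begin{equation}\label{last}
\Psi(\bar\e)\lesssim Mf_0(\J)+\sum_sc_s\,\phi\Big(\sum_{j\in S_s}\U_j\Big).
\end{equation}

\emph{Step 4: applying the hypothesis.} For almost every value of $(\F,V)$, the vectors $\lfloor\U_j\rfloor$ form a tuple. Let $\bar\delta$ be the average of its $\delta$, divided by $N$. By hypothesis, the last sum in (\ref{last}) is $\lesssim\lambda\bar\delta$. It remains to show that $\bar\delta\lesssim2\Delta$.

Take a second copy $(\tilde\U_{s,j},\tilde\U_j,\tilde\F)$ of the construction in Step 3, independently given $V$, and include $\tilde\F$ in the conditioning of $\phi$. For independent discrete $X,X',Z$ with $X'$ distributed as $X$,
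\[
H(X+X')\le H(X+X'+Z)\le2H(X+Z)-H(Z).
\]
Apply this conditionally, with $X=\lfloor\U_j\rfloor$ and $Z=\lfloor\tilde\U_j\rfloor$. Averaging and then using (\ref{F2}),
\[
\tfrac12\bar\delta\lesssim\sum_j\big(\phi(\U_j+\tilde\U_j)-\phi(\U_j)\big)
\lesssim\sum_{\text{slots }k=(s,j)}\big(\phi(\U_{s,j}+\tilde\U_{s,j})-\mu_k\big).
\]
Let $\J'$ be a conditionally independent copy of $\J$. Since conditioning reduces entropy, the term of slot $k$ is
\[
\lesssim f_{2k-1}(\J+\J')-f_{2k}(\J+\J')-\mu_k .
\]
By (\ref{F3}), the corresponding difference is $\gtrsim0$ for every other half-cell. We may thus sum over all half-cells. Data processing then gives
\[
\tfrac12\bar\delta\lesssim f_0(\J+\J')-f_0(\J)\approx I(\J';[\J+\J']_0\mid V)\le\Delta .
\]
This proves (\ref{claim}) and part (a).

\subsection*{The coding scheme}
We now prove part (b). We describe scalar inputs, to which Lemma~\ref{wiretap} in the Appendix will be applied. Write $\rho=\rho_G$ and $\sigma=\sum_jp_j\rho(\{j\})$.

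Fix a large integer $Q$. Let $\Gamma$ be the set of monomials in the jammers' ratios $\eta_\ell$ with all exponents in $\{0,\dots,Q-1\}$. Let $\Gamma'$ be the same set with exponents in $\{0,\dots,Q\}$. Take $Q$ large enough that $|\Gamma'|\le2|\Gamma|$.

For an eavesdropper cell $m$, let $I_m$ be the set of triples $(\ell,k,\gamma)$ in which $\ell$ is a jammer, $k=m+D_\ell$ is a slot, and $\gamma\in\Gamma$. Define a group and a homomorphism by
\[
\mathbb G_m=\bigoplus_{(\ell,k,\gamma)\in I_m}G_{j(k)},\qquad
\Phi_m:\mathbb G_m\to(\Z_q^r)^{\Gamma'},\qquad
(\Phi_ma)_{\gamma'}=\sum_{\eta_\ell\gamma=\gamma'}a_{\ell,k,\gamma}.
\]
The image of $\Phi_m$ is a direct sum over $\gamma'$. When all exponents of $\gamma'$ lie in $\{1,\dots,Q-1\}$, its component is the sum of $G_{j(k)}$ over all slots $k$ that reach cell $m$. So, as $Q\to\infty$,
\begin{equation}\label{image}
\log_q|\mathrm{im}\,\Phi_m|=|\Gamma|\big(\rho(\{j(k):k\text{ reaches }m\})+o(1)\big).
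\end{equation}

The jammers and senders superpose $\nu$ independent layers. Each layer has its own coefficient vectors $\xi$ and $\xi_{k,\gamma}$ in $[0,1]^r$, which are fixed below. For $a\in\Z_q^r$, the product $\langle\xi,a\rangle$ uses representatives in $\{0,\dots,q-1\}$. Let $\theta=\theta_0/\nu$ for a small constant $\theta_0>0$.

In one layer, jammer $\ell$ draws independent uniform symbols $a_{\ell,k,\gamma}\in G_{j(k)}$. It scales its input so that its contribution \emph{at the receiver} is
\[
\theta\sum_{\text{slots }k}\ \sum_{\gamma\in\Gamma}\tau^{2k}
\big(\gamma\langle\xi,a_{\ell,k,\gamma}\rangle+\tau^{-1}\langle\xi_{k,\gamma},a_{\ell,k,\gamma}\rangle\big).
\]
At the eavesdropper this is multiplied by $\eta_\ell\tau^{-2D_\ell}$.

A lower sender of cell $m$ draws $a$ uniformly from $\ker\Phi_m$. An upper sender draws $a$ uniformly from a fixed set of coset representatives of $\ker\Phi_m$ in $\mathbb G_m$. In both cases, its contribution \emph{at the eavesdropper} is
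\begin{equation}\label{send}
\theta\tau^{2m}\Big(\sum_{\gamma'\in\Gamma'}\gamma'\langle\xi,(\Phi_ma)_{\gamma'}\rangle
+\tau^{-1}\sum_{(\ell,k,\gamma)\in I_m}\eta_\ell\langle\xi_{k,\gamma},a_{\ell,k,\gamma}\rangle\Big).
\end{equation}
For a lower sender the first sum vanishes, as its exponent $2m-1$ requires. Thus all inputs lie in $[-1,1]$ for a suitable $\theta_0$ that does not depend on $P$.

The private user sends $x_0$, uniform on $[-1,1]$. The variable $V$ consists of $x_0$ and the senders' symbols. The jammers have constant $V_\ell$.

By (\ref{bonus}) and (\ref{image}), the senders' symbols in one layer have entropy
\begin{equation}\label{E}
E=\sum_m\big(w_m\log|\mathbb G_m|+b_m\log|\mathrm{im}\,\Phi_m|\big)
=|\Gamma|\big(M\sigma+c(\rho)+o(1)\big)\log q .
\end{equation}
Indeed, slot $k$ collects $B+\omega_k$ from the weights, $\Omega+\bar c-\omega_k$ from its top cell, and $-\bar c$ from its column cell. These add up to $M$, and the row cells contribute $c(\rho)$.

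We take $\nu=\lfloor(t-2\log t)/E\rfloor$. For now $Q$ is fixed and $P\to\infty$.

\subsection*{Information at the receiver}
The receiver's output satisfies
\[
\tau^{1-A}y=\theta\tau\,\Xi+O(1)+\tau^{1-A}z .
\]
Here $\Xi$ is the sum, over all layers and all senders $i$, of $\eta_i^{-1}$ times one of the two sums in (\ref{send}). It is the first sum for an upper sender and the second for a lower sender. The $O(1)$ term is bounded uniformly in the symbols and coefficients.

The quantity $\Xi$ is linear in the coefficient vectors. For generic gains, the numbers $\eta_i^{-1}\gamma'$ are linearly independent over $\mathbb Q$, and so are the numbers $\eta_i^{-1}\eta_\ell$ with $\ell$ a jammer. Hence two different lists of sender symbols give different multipliers for some coordinate of some coefficient vector. One layer has only finitely many symbol values, so these multipliers differ by at least a positive constant that does not depend on $P$.

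Draw all coefficient vectors independently and uniformly. For any constant $C_0$, the values of $\theta\tau\Xi$ for two given lists are within $C_0$ of each other with probability $O(t/\tau)$. There are $2^{\nu E}\le\tau/t^2$ equally likely lists. We can therefore fix the coefficients so that all but a fraction $O(1/t)$ of the lists are farther than $C_0$ from every other list.

For $C_0$ large enough, the receiver then finds the list with error probability $O(1/t)$. By Fano's inequality, $y$ carries $t-O(\log t)$ bits about the list.

Let $J$ be the total contribution of the jammers at the receiver. Revealing $J$ adds at most $H(J)$ bits of information. So, given the list, $y$ carries at least $(A-1)t-H(J)-O(1)$ bits about $x_0$.

Finally, $J$ is determined by the integer vectors $\sum_\ell a_{\ell,k,\gamma}$, one for each layer, slot and $\gamma$. Each is specified by a residue in $G_{j(k)}$ and a carry in $\{0,\dots,K-1\}^r$. Thus
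\begin{equation}\label{rx}
I(V;y)\ge At-\nu|\Gamma|(\sigma\log q+Lr\log K)-O(\log t).
\end{equation}

\subsection*{Proof of secrecy}
Fix a layer and a cell $m$. At the eavesdropper, the jammers and senders use the same directions. These are $\tau^{2m}\gamma'\xi$ for $\gamma'\in\Gamma'$, and $\tau^{2m-1}\eta_\ell\xi_{k,\gamma}$ for $(\ell,k,\gamma)\in I_m$. Each direction carries a sum of at most $K$ vectors in $\{0,\dots,q-1\}^r$. We reveal all these integer sums to the eavesdropper.

Modulo $q$, the sums equal $(\Phi_m\bar a,\bar a)$, where $\bar a\in\mathbb G_m$ is the jammers' symbol vector plus the symbols of the senders of cell $m$. The jammers' vector is uniform on $\mathbb G_m$, independently across cells and layers. So the residues are jointly independent of $V$, and only the carries can leak.

One layer has at most $5L|\Gamma'|+KL|\Gamma|\le K^2|\Gamma|$ carry vectors. The private user has $\beta=0$ and leaks $O(1)$ bits. Therefore
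\begin{equation}\label{leak}
I(V;y_E)\le\nu K^2|\Gamma|\,r\log K+O(1).
\end{equation}

Insert (\ref{rx}) and (\ref{leak}) into Lemma~\ref{wiretap}, and use $(L+K^3)\log K\le K^4$. Let $P\to\infty$ and then $Q\to\infty$. By (\ref{E}),
\[
\liminf_{P\to\infty}\frac{C(P)}t\ge d_1:=A-\frac{\sigma+K^4r/\log q}{M\sigma+c(\rho)} .
\]
The assumption $c(\rho)\log q>MK^4r$ gives $d_1>A-1/M$. This proves part (b).\hfill$\blacksquare$

\section{Proofs of Theorem~\ref{main} and Corollary~\ref{cor}}
For Theorem~\ref{main} we need a form that is nonpositive, up to doubling, on tuples, but positive over $\Z_q$. Its size must be much smaller than $\log q$, so that the gain outweighs the carries. Repeated squaring provides such a form.

\subsection*{Construction of the form}
Let $v_1,v_2,v_3$ be the standard basis of $\Z^3$, and let $v_4=(1,1,1)$. Each later vector is written in two ways as a combination of two earlier ones. Begin with
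\begin{align*}
v_5&=(1,1,0)=v_1+v_2=v_4-v_3,&v_6&=(1,0,1)=v_1+v_3=v_4-v_2,\\
v_7&=(0,1,1)=v_2+v_3=v_4-v_1,&v_8&=(1,2,1)=v_4+v_2=v_5+v_7,\\
v_9&=(1,2,0)=v_8-v_3=v_1+2v_2.
\end{align*}
Given $(1,x,0)$, one \emph{round} appends the six vectors
\begin{align*}
(1,x,x)&=(1,x,0)+xv_3=v_1+xv_7,\\
(1,0,x)&=(1,x,x)-xv_2=v_1+xv_3,\\
(1,1,x)&=(1,0,x)+v_2=v_5+xv_3,\\
(0,1,x)&=(1,1,x)-v_1=v_2+xv_3,\\
(1,x,x^2)&=(1,x,0)+x^2v_3=v_1+x(0,1,x),\\
(1,0,x^2)&=(1,x,x^2)-xv_2=v_1+x^2v_3.
\end{align*}
Exchanging the last two coordinates gives a round that leads from $(1,0,x)$ to $(1,x^2,0)$. Start from $v_9$ and alternate the two kinds of rounds. After an even number $k$ of rounds there are $n=6k+9$ vectors, and
\[
v_n=(1,q,0),\qquad q=2^{2^k}.
\]
For $j\ge5$, let $A_j$ and $B_j$ be the two pairs of indices in the two expressions for $v_j$. In every case the pairs are disjoint, all four coefficients are nonzero integers, and the four vectors generate $\Z^3$. Define
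\begin{align}
c(\rho)={}&\rho(\{1,2,n\})-\rho(\{1,n\})-\rho(\{1,2,3,4\})+\rho(\{1,3,4\})\nonumber\\
&-\sum_{j=5}^n\Big[\rho(A_j\cup\{j\})+\rho(B_j\cup\{j\})-\rho(A_j\cup B_j)-\rho(\{j\})\Big].\label{form}
\end{align}
This form has $p=4n-12$ and $\bar c=1$.

\subsection*{The form on tuples}
Let $U$ be a tuple and $\delta=\delta(U)$. Below, $O(\delta)$ hides constants that depend only on $k$. Put
\[
Z_j=U_j-v_{j1}U_1-v_{j2}U_2-v_{j3}U_3,
\]
so that $Z_1=Z_2=Z_3=0$. By the chain rule,
\begin{equation}\label{chain}
I(U_2;Z_n)\le I(U_2;Z_4)+\sum_{j=5}^nI(U_2;Z_j\mid Z_1,\dots,Z_{j-1}).
\end{equation}
We have $Z_n=U_n-U_1-qU_2$, and $q$ is a nonzero integer. Lemma~\ref{dilate} in the Appendix gives
\begin{align*}
I(U_2;Z_n)&=\rho_U(\{1,2,n\})-\rho_U(\{1,n\})+O(\delta),\\
I(U_2;Z_4)&=\rho_U(\{1,2,3,4\})-\rho_U(\{1,3,4\})+O(\delta).
\end{align*}

Fix $j\ge5$ and write $v_j=\sum_{i\in A_j}a_iv_i=\sum_{i\in B_j}a_iv_i$. Let $X=\sum_{i\in A_j}a_iU_i$ and $X^*=\sum_{i\in B_j}a_iU_i$. Then
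\[
Z_j-\sum_{i\in A_j}a_iZ_i=U_j-X,\qquad Z_j-\sum_{i\in B_j}a_iZ_i=U_j-X^* .
\]
In particular, $X-X^*$ is a function of $Z_1,\dots,Z_{j-1}$. Hence
\begin{align*}
H(Z_j\mid Z_1,\dots,Z_{j-1})&\le H(U_j-X\mid X-X^*)\\
&\le H(U_j-X)+H(U_j-X^*)-H(X-X^*).
\end{align*}
Conditioning on $U_1,\dots,U_{j-1}$ shows that $H(Z_j\mid Z_1,\dots,Z_{j-1},U_2)\ge H(U_j)$. By Lemma~\ref{dilate}, the $j$th term of (\ref{chain}) is thus at most the $j$th bracket of (\ref{form}) plus $O(\delta)$. We conclude that $c(\rho_U)\le\lambda\delta(U)$ for some finite $\lambda>0$ that depends only on $k$.

\subsection*{The form modulo $q$}
Let $G_j$ be the subgroup of $\Z_q^3$ generated by $v_j$. Every $v_j$ has a coordinate equal to 1, so $\rho_G(\{j\})=1$. In each bracket of (\ref{form}), the first two ranks are at most 2 and the third is 3. Each bracket is therefore at most 0.

Both $\{1,3,4\}$ and $\{1,2,3,4\}$ have rank 3. Since $v_n\equiv v_1\pmod q$, the sets $\{1,2,n\}$ and $\{1,n\}$ have ranks 2 and 1. Thus $c(\rho_G)\ge1$.

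The numbers $K$ and $M$ of Theorem~\ref{embed} grow polynomially in $k$, while $\log q=2^k$. Fix an even $k$ with $2^k>3MK^4$. Both parts of Theorem~\ref{embed} now apply, and Theorem~\ref{main} follows with $\epsilon=(d_1-d_0)/2$.\hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor}}
We use the following result from~\cite{undec}; for the statement about fields, see the proof of Corollary 7 there. From an instance of the halting problem one can compute an integer linear form $\Theta$ on set functions, with two properties. If the instance does not halt, $\Theta$ is nonnegative on all joint entropy functions. If it halts, then over any field $\Theta$ is negative on the rank function $S\mapsto\dim\sum_{j\in S}E_j$ of some finite-dimensional subspaces $E_j$.

Add one element to the ground set of $\Theta$, and call the enlarged set $T$. For a set function $\rho$ on $T$, define its dual by
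\[
\rho^*(S)=\sum_{j\in S}\rho(\{j\})+\rho(T\setminus S)-\rho(T).
\]
Apply Theorem~\ref{embed} to $c(\rho)=-\Theta(\rho^*)$, adding terms with zero coefficients if necessary.

Suppose the instance does not halt. For a tuple $U$, we have $\rho_U^*(S)=H((U_j)_{j\in S}\mid\sum_{j\in T}U_j)$. This is an average of joint entropy functions, so $c(\rho_U)\le0$. Part (a) with $\lambda=0$ gives $\limsup C(P)/t\le d_0$ for all gains.

Suppose the instance halts. Take rational subspaces $E_j$ on which $\Theta$ is negative, and assign their sum to the added element. The resulting rank function $\pi$ has $\pi(T\setminus\{j\})=\pi(T)$ for every $j$, which implies $\pi^{**}=\pi$.

Consider the kernel of the sum map $\bigoplus_jE_j\to\sum_jE_j$. Its projection on the summands in $S$ has rank $\pi^*(S)$. Hence $\pi^*$ is the rank function of the row spaces of the individual projections, and $c(\pi^*)=-\Theta(\pi)>0$. Reducing integer bases of these spaces modulo a large prime $q$ preserves all ranks. For $q$ large enough, part (b) gives $\liminf C(P)/t>d_0$ for all generic gains. An algorithm as in the corollary would therefore decide halting.\hfill$\blacksquare$

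\section{Conclusion}
We constructed a single-antenna Gaussian wiretap MAC on which, for almost all gains, jamming with $o(\log P)$ standard layers misses the secure sum GDoF. The construction lets link strengths encode an arbitrary integer rank inequality. Our example has an extremely large number of users and a very small relative loss, and we have not determined its exact GDoF. The smallest number of users for which boundedly many layers fail remains open.

\begin{thebibliography}{99}
\bibitem{ty} E. Tekin and A. Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{bmk} G. Bagherikaram, A. S. Motahari, and A. K. Khandani, ``On the secure degrees-of-freedom of the multiple-access-channel,'' arXiv:1003.0729.
\bibitem{xu} J. Xie and S. Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' \emph{IEEE Trans. Inf. Theory}, 2014.
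\bibitem{bs} P. Babaheidarian and S. Salimi, ``Compute-and-forward can buy secrecy cheap,'' arXiv:1504.05862.
\bibitem{ng} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{bsp} P. Babaheidarian, S. Salimi, and P. Papadimitratos, ``Finite-SNR regime analysis of the Gaussian wiretap multiple-access channel,'' arXiv:1510.01258.
\bibitem{fw} R. Fritschek and G. Wunder, ``On the Gaussian multiple access wiretap channel and the Gaussian wiretap channel with a helper: Achievable schemes and upper bounds,'' arXiv:1712.04274.
\bibitem{cg} J. Chen and C. Geng, ``Optimal secure GDoF of symmetric Gaussian wiretap channel with a helper,'' arXiv:1812.10457.
\bibitem{undec} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918.
\bibitem{eo} R. Etkin and E. Ordentlich, ``On the degrees-of-freedom of the $K$-user Gaussian interference channel,'' arXiv:0901.1695.
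\bibitem{wsv} Y. Wu, S. Shamai, and S. Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{hy} X. He and A. Yener, ``Providing secrecy with structured codes: Two-user Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{dfz} R. Dougherty, C. Freiling, and K. Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{bkl} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. FOCS}, 2011.
\bibitem{chg} T. Chan and A. Grant, ``Dualities between entropy functions and network codes,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{gauss} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{cj} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, 2008.
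\bibitem{mot} A. S. Motahari, S. Oveis Gharan, M. A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' arXiv:0908.2282.
\bibitem{kau} R. Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, 1968.
\bibitem{kv} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, 1983.
\bibitem{tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, 2010.
\bibitem{gps} J. E. Goodman, R. Pollack, and B. Sturmfels, ``Coordinate representation of order types requires exponential storage,'' in \emph{Proc. STOC}, 1989.
\end{thebibliography}

\section*{Appendix}
Both lemmas use standard arguments. We include them in the forms needed above.

\begin{lemma}\label{dilate}
For a tuple $U$, a set $S$ and nonzero integers $a_j$, $j\in S$,
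\[
\Big|H\Big(\sum_{j\in S}a_jU_j\Big)-\rho_U(S)\Big|\le3\max_j|a_j|\;\delta(U).
\]
\end{lemma}

\emph{Proof:} For independent discrete $X,Y,Z$, data processing gives the Kaimanovich--Vershik inequality
\begin{equation}\label{kv}
H(X+Y+Z)-H(X+Y)\le H(X+Z)-H(X).
\end{equation}
If $Z$ is independent of a possibly dependent pair $(X,Y)$, we also have Ruzsa's triangle inequality
\begin{equation}\label{ruzsa}
H(X-Y)+H(Z)\le H(X+Z,Y+Z)\le H(X+Z)+H(Y+Z).
\end{equation}

Let $\psi_j(a)=H(aU_j+U_j')-H(U_j)$, so that $\psi_j(0)=0$ and $\delta(U)=\sum_j\psi_j(1)$. Apply (\ref{ruzsa}) with $X=aU_j+U_j'$, $Y=bU_j$ and $Z$ a third independent copy of $U_j$. Bounding $H(X+Z)$ by (\ref{kv}), we get
\[
\psi_j(a-b)\le\psi_j(a)+\psi_j(b)+\psi_j(1).
\]
Thus $\psi_j(-1)\le2\psi_j(1)$, and induction gives $\psi_j(a)\le3|a|\psi_j(1)$.

Now let $X=\sum_{j\in S}a_jU_j$ and $Y=\sum_{j\in S}U_j'$. Adding the terms of $X$ to $Y$ one at a time, (\ref{kv}) gives
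\[
0\le H(X+Y)-H(Y)\le\sum_{j\in S}\psi_j(a_j).
\]
Since $\Z^N$ is torsion-free, $H(a_jU_j)=H(U_j)$. The same bounds therefore hold for $H(X+Y)-H(X)$, and the lemma follows.\hfill$\blacksquare$

\begin{lemma}\label{wiretap}
For independent pairs $(V_\ell,x_\ell)$ with scalar inputs $|x_\ell|\le1$,
\[
C(P)\ge I(V;y)-K\,I(V;y_E).
\]
\end{lemma}

\emph{Proof:} Fix $\varepsilon>0$. Let $R'=I(V;y_E)+\varepsilon$ and
\[
R_\ell=\big(I(V_\ell;y\mid V_1,\dots,V_{\ell-1})-R'-\varepsilon\big)^+ .
\]
If $R_\ell>0$, user $\ell$ draws $2^{NR_\ell}$ bins of $2^{NR'}$ codewords, with entries i.i.d.\ as $V_\ell$. It selects a uniform codeword from the bin of its message. Otherwise it draws a single codeword. In both cases it generates its input symbol by symbol from the law of $x_\ell$ given $V_\ell$. Successive decoding is reliable on average over the codebooks.

For secrecy, give the eavesdropper the transmitted codewords $V_{-\ell}^N$ of all users other than $\ell$. Averaged over their codebooks, these words are i.i.d. User $\ell$ then faces a memoryless eavesdropper with mutual information
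\[
I(V_\ell;y_E\mid V_{-\ell})\le I(V;y_E)<R'.
\]
The usual random-binning analysis of the single-user wiretap channel gives $I(W_\ell;\y_E,V_{-\ell}^N)=o(N)$ on average. By the chain rule and the independence of the users,
\[
I(W_1,\dots,W_K;\y_E)\le\sum_\ell I(W_\ell;\y_E,V^N_{-\ell}).
\]
Hence some sequence of codebooks is both reliable and secure. Summing the rates and letting $\varepsilon\to0$ gives the bound.\hfill$\blacksquare$

\end{document}
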